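# Forecasting Scaling Laws in Linear Regression: How Far Can a Small Model See?

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws are used to forecast the risk of a large model from experiments on small ones. Existing theory runs in the other direction: it assumes the whole data spectrum, including the part that small models never fit, and derives the law. We ask how much of the law the small experiments determine.

We use the sketched linear regression model of Lin et al. (2024) and give a forecaster complete knowledge of a model of size $M$. Under a Gaussian prior and a power-law spectrum of degree $a>1$, the minimax relative error of forecasting the approximation error at size $M'\ge CM$ is of order $M^{-\Theta((M/M')^{a/2})}$. Consistent forecasting is therefore possible if and only if $M'=o(M\log^{2/a}M)$. The forecaster assumes no power law, and in this range it also predicts the risk of one-pass SGD within a factor $1+o(1)$. Beyond this range even the exponent is undetermined. At size $M$, an exact power law is indistinguishable from a spectrum that switches to any prescribed degree at index $\Theta(M\log^{2/a}M)$.

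## 1 Introduction

A neural scaling law is fitted to small training runs and then evaluated at a much larger model size (Kaplan et al., 2020; Hoffmann et al., 2022). Lin et al. (2024) proved such a law for linear regression on $M$ sketched covariates. If the data covariance has eigenvalues $\lambda_j\asymp j^{-a}$, then one-pass stochastic gradient descent (SGD) on $N$ samples has reducible risk
$$\Theta\big(M^{-(a-1)}\big)+\tilde\Theta\big(N^{-(a-1)/a}\big).$$

**A question.** Applying this formula at a size $M'\gg M$ uses the power-law assumption near index $M'$. Can a model of size $M$ check that assumption, or measure the constant in front of the law? The sketched covariance has only $M$ eigenvalues, and Lin et al. show that they track $\lambda_1,\dots,\lambda_M$. This suggests that nothing past index $O(M)$ is visible. On the other hand, every eigenvalue contributes to the sketched covariance, and with unlimited data this matrix is known exactly.

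**Our answer.** A model of size $M$ determines the scaling law up to the *forecasting horizon*
$$M\log^{2/a}M,$$
and no further. It thus predicts the risk of models larger than itself by an unbounded factor, but it cannot certify a polynomial extrapolation.

The positive result holds without a power law, whenever $\lambda_{M'}/\lambda_M\gg1/\log^2M$. The negative result holds against every statistic, with unlimited data, and even when the true spectrum is exactly $j^{-a}$. Its main ingredient is a total variation bound for Wishart matrices. The bound shows that a sketch of size $M$ sees the spectral tail essentially through its first $O(\log M)$ power sums.

**Notation.** Positive constants $c,C$ may change from line to line, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\mu_j(\cdot)$ for the $j$-th largest eigenvalue and $\|\cdot\|$ for the operator norm. The norm $\|\cdot\|_1$ is the trace norm for matrices and the $L^1$ norm for functions. We put $\mathsf Df(x)=xf'(x)$. Logarithms are in base $2$.

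## 2 Related work

**Scaling laws.** Bordelon et al. (2024), Paquette et al. (2024) and Defilippis et al. (2024) compute risk curves of random feature models from a given spectrum. We study the inverse problem. Empirically, exponents can change with scale (Caballero et al., 2023), and extrapolation magnifies fitting errors (Lourie et al., 2026).

**Extrapolation.** The closest work we know is the preprint *How Much Is Left to Learn?* (arXiv:2612.50236). It considers a population ridge bias curve observed up to a prescribed uniform error, and measures the instability of extrapolation by a harmonic measure. Our Lemma B.1 uses the same classical principle (see also Trefethen, 2020). In our problem no error level is prescribed. The forecaster sees an entire random matrix exactly, so instability of one curve gives no lower bound.

Our result also parallels the $n\log n$ horizon for predicting unseen species (Orlitsky et al., 2016). From that literature we borrow the strategy of matching moments with Chebyshev polynomials (Wu and Yang, 2019).

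**Spectrum estimation.** Our forecaster inverts the Marchenko–Pastur equation, following El Karoui (2008) and Ledoit and Wolf (2015). They prove consistency when dimension and sample size are proportional. Kong and Valiant (2017, 2018) estimate spectra and learnability from a sublinear number of samples. Their guarantees involve the ambient dimension and a bound on the top eigenvalue, and do not resolve the tail of a trace-class spectrum.

Li et al. (2014) used spectra with matched moments in lower bounds for bilinear sketches whose side is polynomially smaller than the matrix. Our Theorem 5.3 applies to eigenvalues whose index is only a constant multiple of the sketch size. Its proof uses the planar bookkeeping familiar from Schwinger–Dyson equations (Guionnet and Maurel-Segala, 2006).

## 3 Setup

The following assumption is in force throughout.

**Assumption 1 (Distributional conditions).** The covariate is $x\sim\mathcal N(0,H)$, where $H=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots)$ is positive and has finite trace. The response is $y=\langle x,w^*\rangle+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$ and known $\sigma^2\le1$. The coordinates of $w^*$ are independent $\mathcal N(0,1)$.

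A sketch $S$ of size $m$ has $m$ rows and independent $\mathcal N(0,1/m)$ entries. The risk and the expected approximation error are
$$\mathcal R_S(v)=\mathbb E(\langle v,Sx\rangle-y)^2,\qquad A_H(m)=\mathbb E_{S,w^*}\min_v\mathcal R_S(v)-\sigma^2 .$$
As in Lin et al. (2024), SGD starts at $v_0=0$ and runs
$$v_t=v_{t-1}-\gamma_t(\langle v_{t-1},Sx_t\rangle-y_t)Sx_t,\qquad\gamma_t=\gamma2^{-\lfloor t/N_{\rm eff}\rfloor},\qquad N_{\rm eff}=N/\log N .$$
Put $T=\gamma N_{\rm eff}$. Let $\mathcal E_H(S,N)=\mathbb E\mathcal R_S(v_N)-\sigma^2$, where the expectation is over $w^*$ and the samples.

**The pilot.** For a sketch $S$ of size $M$, the *pilot* is the covariance matrix of $(\sqrt M Sx,\langle x,w^*\rangle)$ given $S$ and $w^*$. The prior makes $w^*$ behave as one more row of the sketch, so the pilot is
$$W=\sum_j\lambda_js_js_j^\top,\qquad s_j\ \text{independent}\ \mathcal N(0,I_{M+1}).$$
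It determines the joint law of $(Sx,y)$. From $W$ one can therefore simulate any training run on these features, with any algorithm and any amount of data. This includes any collection of independently sketched models of total size $M$.

**Forecasts.** A forecaster is a possibly randomized function of $W$ with positive values. We measure its error by
$$d(s,t)=\frac{|s-t|}{s+t}=\tanh\Big(\tfrac12|\ln(s/t)|\Big),$$
which is a metric on $(0,\infty)$ bounded by $1$.

## 4 Forecasting scaling laws

Let $H^{(a)}=\operatorname{diag}(j^{-a})$. Let $\mathcal P$ be the class of spectra with $B_0^{-1}\le j^a\lambda_j\le B_0$ for all $j$. This is the power-law assumption of Lin et al.

**Theorem 4.1 (Forecasting horizon).** *Fix $a>1$ and a sufficiently large $B_0$. There are $c,C>0$ such that, for $M\ge C$ and $M'\ge CM$,*
$$c\,M^{-C(M/M')^{a/2}}\ \le\ \inf_{\hat A}\sup_{H\in\mathcal P}\mathbb E\,d\big(\hat A(W),A_H(M')\big)\ \le\ C\,M^{-c(M/M')^{a/2}} .$$
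*The upper bound holds for all $M'\ge M$. Hence, for $M'\ge M\to\infty$, the minimax error tends to zero if and only if $M'=o(M\log^{2/a}M)$.*

Within $\mathcal P$ the exponent is known in advance and only the prefactor is in question. The next theorem shows that the pilot cannot verify the exponent beyond the horizon.

**Theorem 4.2 (An undetectable break).** *Fix $a,a'>1$, $\rho>0$ and an integer $q\ge1$. For all large $M$, there are $M_*\asymp M\log^{2/a}M$ and a spectrum $H'$ with the following properties.*

1. *The laws of the pilot under $H^{(a)}$ and $H'$ are within $M^{-q}$ in total variation.*
2. *Up to a factor of $2$,*
$$\lambda'_j=j^{-a}\quad(j\le M_*),\qquad\lambda'_j=\rho M_*^{-a}(j/M_*)^{-a'}\quad(j\ge CM_*).$$

*The constants depend only on $a,a',\rho,q$.*

Since $q$ is arbitrary, polynomially many independent pilots, each with a fresh sketch and target, also fail to detect the break.

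**Corollary 4.3 (Horizon for SGD).** *Fix $1<a'<a$. Let $M'$, $N$ and $\gamma\le c$ depend on $M\to\infty$. Let $S'$ be a sketch of size $M'$, and put $k=\min\{M',T^{1/a}\}$.*

1. *If $CM\le k=o(M\log^{2/a}M)$, there is a forecaster $\hat{\mathcal E}$ with $\hat{\mathcal E}/\mathcal E_H(S',N)\to1$ in probability, uniformly over $H\in\mathcal P$.*
2. *If $k/(M\log^{2/a}M)\to\infty$, no forecaster is within a constant factor of the SGD risk $\mathcal E_H(S',N)$ with probability $2/3$ under both $H^{(a)}$ and the spectrum $H'$ of Theorem 4.2.*

**Horizon in compute.** Under the compute-optimal allocation of Lin et al., a model of size $m$ uses $N_{\rm eff}\asymp m^a$ and compute $mN$. A run at the horizon then costs $\Theta(\log^{2+2/a}M)$ times as much as a run at size $M$.

## 5 Bounds under a general spectrum

The upper bounds need only the following condition. It holds on $\mathcal P$ and for the spectra of Theorem 4.2, with $B$ independent of $M$.

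**Assumption 2 (Regular spectrum).** For an integer $B\ge2$, we write $H\in\mathcal H_B$ if
$$\operatorname{tr}H\le B,\qquad\lambda_{2j}\ge\lambda_j/B,\qquad\sum_{i>j}\lambda_i\le Bj\lambda_j\quad\text{for all }j\ge1.$$

**The forecaster.** Define
$$g_H(z)=\sum_j\frac{\lambda_j}{\lambda_j+z}.$$
For a size $m$ and $u\ge0$, let $z(u)>0$ be the unique solution of
$$\frac uz+\frac{g_H(z)}m=1.\tag{1}$$
For $m=M$, put $F_H(u)=g_H(z(u))/M=1-u/z(u)$. The pilot contains $\Sigma=SHS^\top$, and we set $\mu_j(\Sigma)=0$ for $j>M$. Say that a spectrum $\hat H$ *fits* if
$$\sup_{u>0}\Big|\tfrac1M\operatorname{tr}\Sigma(\Sigma+u)^{-1}-F_{\hat H}(u)\Big|\le M^{-1/4},\qquad\sum_j|\hat\lambda_j-\mu_j(\Sigma)|\le\frac1{\log M}.\tag{2}$$
Select a fitting $\hat H$ from the smallest class $\mathcal H_{\hat B}$ that contains one, or an arbitrary spectrum if there is none. Forecasts are computed as if $\hat H$ were the truth. This procedure uses no labels and no knowledge of $a$ or $B$.

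**Theorem 5.1 (A general upper bound).** *Let $H\in\mathcal H_B$. With probability at least $1-CM^{-c}$, simultaneously for all $M'\ge M$,*
$$d\big(A_{\hat H}(M'),A_H(M')\big)\le C\,M^{-c\sqrt{\lambda_{M'}/\lambda_M}} .$$
*The constants depend only on $B$.*

**Theorem 5.2 (Forecasting SGD).** *Fix $B$. Let $H\in\mathcal H_B$, $M'$, $N$ and $\gamma\le1/(8B)$ depend on $M\to\infty$. Suppose that*
$$k:=\min\big\{M',\ \#\{j:\lambda_j\ge1/T\}\big\}\ge M.$$
*Let $S',S''$ be fresh sketches of size $M'$. Then $\mathcal E_H(S',N)\asymp k\lambda_k$ with probability tending to one. If also $(\lambda_k/\lambda_M)\log^2M\to\infty$, then*
$$\mathcal E_{\hat H}(S'',N)/\mathcal E_H(S',N)\to1\quad\text{in probability.}$$

The lower bounds rest on the following inequality.

**Theorem 5.3 (Moment matching for Wishart matrices).** *There is an absolute constant $C_\star$ for which the following holds. Let $m\ge C_\star$, $n=4m$, and let $L$ be an integer with $1\le L\le\frac16\log n-1$. Let $\lambda_j(t)\ge0$ be $C^1$ functions on $[0,1]$ with $\sum_j\lambda_j(0)+\int_0^1\sum_j|\dot\lambda_j|\,dt<\infty$. Suppose that $\lambda_1,\dots,\lambda_n$ are constant and at least $1$. Then $W_t=\sum_j\lambda_j(t)s_js_j^\top$, with independent $s_j\sim\mathcal N(0,I_m)$, satisfies*
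$$\mathrm{TV}(W_0,W_1)\le m\int_0^1\bigg[\sum_{p=0}^{L-1}C_\star^{p+1}\Big|\sum_j\dot\lambda_j\lambda_j^p\Big|+C_\star^{L+1}\sum_j|\dot\lambda_j|\lambda_j^L\bigg]dt .$$

This explains the location of the horizon. The pilot tests the tail against polynomials of degree $L\asymp\log M$ on an interval of length about $\lambda_M$. Near the endpoint $0$, such polynomials resolve distances of order $\lambda_M/L^2$. The equation $\lambda_{M'}\asymp\lambda_M/L^2$ gives $M'\asymp M\log^{2/a}M$.

## 6 Conclusion

In sketched linear regression with a power-law spectrum, experiments at size $M$ determine the scaling law up to size $M\log^{2/a}M$. Longer extrapolations rest on assumptions that those experiments cannot test.

The results are asymptotic, and we have optimized neither the constants nor the cost of finding $\hat H$. The upper bounds use the isotropic prior, which ties the target to the spectrum. The horizon under a general source condition, and for models that learn features, remains open.

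## References

- Bordelon, Atanasov, Pehlevan (2024). A dynamical model of neural scaling laws. *ICML*.
- Caballero, Gupta, Rish, Krueger (2023). Broken neural scaling laws. *ICLR*.
- Cheng, Montanari (2024). Dimension free ridge regression. *Ann. Statist.*
- Defilippis, Loureiro, Misiakiewicz (2024). Dimension-free deterministic equivalents and scaling laws for random feature regression. *NeurIPS*.
- El Karoui (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.*
- Guionnet, Maurel-Segala (2006). Combinatorial aspects of matrix models. *ALEA*.
- Halko, Martinsson, Tropp (2011). Finding structure with randomness. *SIAM Review*.
- Hoffmann et al. (2022). Training compute-optimal large language models. arXiv:2203.15556.
- *How Much Is Left to Learn? Predicting Model Accuracy Beyond the Learning Curve.* arXiv:2612.50236.
- Kaplan et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
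- Kong, Valiant (2017). Spectrum estimation from samples. *Ann. Statist.*
- Kong, Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Ledoit, Wolf (2015). Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. *J. Multivariate Anal.*
- Li, Nguyen, Woodruff (2014). On sketching matrix norms and the top singular vector. *SODA*.
- Lin, Wu, Kakade, Bartlett, Lee (2024). Scaling laws in linear regression: compute, parameters, and data. arXiv:2406.08466.
- Lourie, Cho, Ullrich, Lotfi (2026). Small-scale experiments: are we there yet? arXiv:2608.11859.
- Orlitsky, Suresh, Wu (2016). Optimal prediction of the number of unseen species. *PNAS*.
- Paquette, Paquette, Xiao, Pennington (2024). 4+3 phases of compute-optimal neural scaling laws. *NeurIPS*.
- Trefethen (2020). Quantifying the ill-conditioning of analytic continuation. *BIT*.
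- Wu, Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*

# Appendix

## A Preliminary

In Appendices A, B and E, constants depend only on $B$, and sketch sizes exceed a large constant.

**Regular spectra.** Let $H\in\mathcal H_B$, $g=g_H$ and $\tau_j=\sum_{i>j}\lambda_i$. The function $g$ decreases, while $zg(z)$ is increasing and concave. In particular $0\le-\mathsf Dg\le g$. Moreover,
$$\tau_j\asymp j\lambda_j,\quad\tau_{2j}\le(1-B^{-2})\tau_j,\quad g(\lambda_j)\asymp j,\quad c\le-\mathsf Dg/g\le1-c\ \text{ on }(0,\lambda_1].\tag{3}$$
The first two claims follow from $\tau_j-\tau_{2j}\ge j\lambda_j/B\ge\tau_j/B^2$. The third follows from $j/2\le g(\lambda_j)\le j+\tau_j/\lambda_j$. For the last, take $\lambda_{j+1}<z\le\lambda_j$. Then $g(z)\asymp j$, and $\lambda_{j+1},\dots,\lambda_{2j}$ are all comparable to $z$. These eigenvalues contribute $\gtrsim j$ to both $-\mathsf Dg=\sum_i\lambda_iz/(\lambda_i+z)^2$ and $g+\mathsf Dg=\sum_i\lambda_i^2/(\lambda_i+z)^2$.

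**Stability of (1).** Let $G(z)=u/z+g(z)/m$. By (3) and $g(\lambda_1)\lesssim1$, we have $-\mathsf DG\ge cG-C/m$ everywhere. Hence
$$|G(\tilde z)-1|\le\epsilon\le c\quad\Longrightarrow\quad|\tilde z/z(u)-1|\lesssim\epsilon.\tag{4}$$

**Gaussian matrices.** If $Z$ is an $m\times n$ standard Gaussian matrix with $n\ge m+4$, then for $t\ge1$,
$$\mathbb P\big(\|Z^\dagger\|\ge te\sqrt n/(n-m+1)\big)\le t^{-(n-m+1)}$$
(Halko et al., 2011, Proposition 10.4). Also $\mathbb P(\|Z\|\ge\sqrt n+\sqrt m+t)\le e^{-t^2/2}$. For $n=4m$ and $X=Z/\sqrt n$, these give
$$\mathbb E\max\{1,\|X\|,\|(XX^\top)^{-1}\|\}^p\le C^p\qquad(1\le p\le m),\tag{5}$$
with an absolute constant $C$.

**Resolvents.** For a sketch of size $m$, put $K=H^{1/2}S^\top SH^{1/2}$. Its nonzero eigenvalues are those of $SHS^\top$. Define
$$\mathsf{df}(u)=\operatorname{tr}K(K+u)^{-1},\qquad\mathsf b(u)=u\operatorname{tr}H(K+u)^{-1},$$
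extended to $u=0$ by continuity. Then $\mathsf b(0)$ is the trace of $H$ on $\ker K$, so $A_H(m)=\mathbb E\,\mathsf b(0)$.

The next two lemmas are proved in Appendix E. The first is a deterministic equivalent of a known type (see Cheng and Montanari, 2024).

**Lemma A.1.** *For $H\in\mathcal H_B$ and $u\ge0$, the solution $z=z(u)$ of (1) satisfies $z\asymp u+\lambda_m$, and*
$$\mathbb E\Big|\frac{\mathsf{df}(u)}{g(z)}-1\Big|+\mathbb E\Big|\frac{\mathsf b(u)}{zg(z)}-1\Big|\lesssim m^{-1/2}.$$
*In particular, $A_H(m)=(1+O(m^{-1/2}))\,m\kappa$, where $g(\kappa)=m$.*

**Lemma A.2.** *For $H\in\mathcal H_B$, we have $\mathbb E\|K-H\|_1\lesssim m^{-c}$. The true spectrum satisfies (2) with probability at least $1-CM^{-c}$.*

## B Upper bounds

### B.1 Analytic continuation

**Lemma B.1.** *Let $g,\hat g$ be the functions of two spectra, with $|g-\hat g|\le\delta$ on $[z_0,\infty)$. If $0<z\le z_0$ and $\delta\le\bar g:=g(z)+\hat g(z)$, then*
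$$d(g(z),\hat g(z))\le8\,(\delta/\bar g)^{\sqrt{z/z_0}/\pi}.$$

*Proof.* Rescale so that $z=1$. The identity $\operatorname{Re}[(\lambda+\zeta^2)\bar\zeta]=(\lambda+|\zeta|^2)\operatorname{Re}\zeta$ gives, for $\operatorname{Re}\zeta\ge1/2$,
$$|g(\zeta^2)|\le2|\zeta|\,g(1/4)\le8|\zeta|\,g(1).$$
So $f(\zeta)=(g-\hat g)(\zeta^2)/(8\bar g\zeta)$ is analytic and bounded by $1$ on this half-plane. It is bounded by $\delta/\bar g$ on the ray $[\sqrt{z_0},\infty)$.

In the half-plane slit along this ray, the harmonic measure of the ray is
$$\frac2\pi\operatorname{Re}\arcsin\frac{\zeta-1/2}{\sqrt{z_0}-1/2}.$$
At $\zeta=1$ this is at least $1/(\pi\sqrt{z_0})$. The two-constants theorem gives the claim. ∎

### B.2 Proof of Theorem 5.1 and the upper bound in Theorem 4.1

Work on the event that $H$ fits. Then $\hat H\in\mathcal H_B$ and $|F_H-F_{\hat H}|\le2M^{-1/4}$. Hats will denote quantities computed from $\hat H$.

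Define $z_0\asymp\lambda_M$ by $g(z_0)=M/2$. Given $z\ge z_0$, set $u=z(1-g(z)/M)$, so that $F_H(u)=g(z)/M\le1/2$. Then $\hat z=u/(1-F_{\hat H}(u))$ equals $z(1+O(M^{-1/4}))$, and $\hat g(\hat z)=MF_{\hat H}(u)$. Since $|\mathsf D\hat g|\le\hat g$,
$$|g(z)-\hat g(z)|\lesssim M^{3/4}\qquad(z\ge z_0).\tag{6}$$
Lemma B.1, with $\bar g\ge M/2$, now gives
$$d(g(z),\hat g(z))\lesssim M^{-\sqrt{z/z_0}/(4\pi)}\qquad(z\le z_0).\tag{7}$$

Let $g(\kappa)=\hat g(\hat\kappa)=M'$, so that $\kappa\le z_0$ and $\kappa\asymp\lambda_{M'}$. Let $\epsilon\ge M^{-1/2}$ be the right side of (7) at $z=\kappa$. If $\epsilon$ exceeds a small constant, there is nothing to prove because $d\le1$. Otherwise (4), applied to $\hat H$, gives $\hat\kappa/\kappa=1+O(\epsilon)$. Lemma A.1 then proves Theorem 5.1.

On $\mathcal P$ we have $\lambda_{M'}/\lambda_M\asymp(M/M')^a$. The failure event adds at most $CM^{-c}$ to the expected error. This proves the upper bound in Theorem 4.1. ∎

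### B.3 Proof of Theorem 5.2

Fix any sequence of pilots for which $H$ fits. Let $K,\hat K$ correspond to $(H,S')$ and $(\hat H,S'')$. By (2) and Lemma A.2,
$$\Delta:=\|K-H\|_1+\|H-\hat H\|_1+\|\hat H-\hat K\|_1=o_P(1).$$
We may thus assume $\gamma\operatorname{tr}K\le1/4$ and $\gamma\operatorname{tr}\hat K\le1/4$. Below, $0\le\mu\le1/(4\gamma)$.

**Step 1: an exact recursion.** Define
$$p_t(\mu)=1-2\gamma_t\mu+2\gamma_t^2\mu^2,\quad\Phi_{s,t}=\prod_{s<i\le t}p_i,\quad\psi_{s,t}=\gamma_s^2\mu^2\Phi_{s,t},\quad\Gamma_{s,t}=\sum_{s<i\le t}\gamma_i .$$
Let $\mathcal E_t$ be the expected risk of $v_t$ minus $\sigma^2$. Let $e_{t,i}$ be the part of the excess risk in the eigendirection of $S'HS'^\top$ with eigenvalue $\mu_i$. Given $w^*$, the residual of the best sketched predictor is independent of $S'x$. The Gaussian fourth-moment formula therefore gives
$$e_{t,i}=p_t(\mu_i)e_{t-1,i}+\gamma_t^2\mu_i^2(\sigma^2+\mathcal E_{t-1}).$$
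Initially $e_{0,i}=\phi_i^\top H\phi_i$, where $\phi_i$ is the corresponding unit eigenvector of $K$. Summing and adding $\mathsf b(0)$ yields
$$\mathcal E_t=\operatorname{tr}H\Phi_{0,t}(K)+\sum_{s\le t}(\sigma^2+\mathcal E_{s-1})\operatorname{tr}\psi_{s,t}(K).\tag{8}$$

We have $e^{-4\gamma_t\mu}\le p_t\le1-\gamma_t\mu$ and $|\mathsf D\ln p_t|\le4\gamma_t\mu$. Consequently
$$\Phi_{s,t}+|\mathsf D\Phi_{s,t}|\lesssim e^{-\mu\Gamma_{s,t}/2},\qquad\sum_s\psi_{s,t}\le\gamma\mu,\qquad\sum_s\gamma_s\mu e^{-\mu\Gamma_{s,t}/4}\lesssim\min\{1,\mu\Gamma_{0,t}\}.\tag{9}$$
The second bound is a telescoping sum and the third is a Riemann sum.

The schedule satisfies $\Gamma_{0,N}\asymp T$ and $\gamma_sN_{\rm eff}\lesssim\Gamma_{s,N}+\gamma$. Indeed, either $\lfloor N_{\rm eff}\rfloor$ further steps have size at least $\gamma_s/2$, or $\gamma_s\le4\gamma/N$. Hence $\gamma_s\mu e^{-\mu\Gamma_{s,N}/4}\lesssim1/N_{\rm eff}$. With (9) and $1/T\le\lambda_k$, this gives
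$$\Phi_{0,N}+|\mathsf D\Phi_{0,N}|\lesssim\frac{\lambda_k}{\lambda_k+\mu},\qquad\sum_s\big(\psi_{s,N}+|\mathsf D\psi_{s,N}|\big)\lesssim\frac{\lambda_k\mu}{\lambda_k+\mu}.\tag{10}$$

**Step 2: the order of the risk.** Since $\sum_s\operatorname{tr}\psi_{s,t}(K)\le1/4$, equation (8) gives $\sup_t\mathcal E_t\lesssim1$. By (10) and Lemma A.1, with probability tending to one,
$$\mathcal E_N\lesssim\mathsf b(\lambda_k)+\lambda_k\mathsf{df}(\lambda_k)\lesssim k\lambda_k.$$

If $k=M'$, then $K$ has rank $k$, so $\mathcal E_N\ge\mathsf b(0)\ge\tau_k\gtrsim k\lambda_k$. Otherwise $\lambda_j<1/T$ for $j>k$, and $K_{jj}\le2\lambda_j$ for all $j\le2k$ with probability tending to one. Jensen's inequality then gives
$$\mathcal E_N\ge\sum_{k<j\le2k}\lambda_je^{-CTK_{jj}}\gtrsim k\lambda_k.$$
This proves the first claim. It remains to show that $\mathcal E_N-\hat{\mathcal E}_N=o_P(k\lambda_k)$.

**Step 3: the gradient noise levels agree.** By (9), $|(\mu\Phi_{0,t})'|+\sum_s|\psi_{s,t}'|\lesssim1$. Replacing $H$ by $K$ in the first term of (8) costs at most $\Delta$. Lidskii's inequality gives $\sum_i|\mu_i-\hat\mu_i|\le\Delta$. Subtracting the two versions of (8), we get
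$$|\mathcal E_t-\hat{\mathcal E}_t|\le C\Delta+\tfrac14\max_{s<t}|\mathcal E_s-\hat{\mathcal E}_s|.$$
Hence $\sup_t|\mathcal E_t-\hat{\mathcal E}_t|=o_P(1)$.

**Step 4: the spectral measures agree at scale $\lambda_k$.** Put $x_i=\mu_i/\lambda_k$ for the nonzero eigenvalues, and define
$$\alpha=\frac1k\sum_i\frac{x_i}{1+x_i}\delta_{x_i},\qquad\beta=\frac1{k\lambda_k}\sum_i\frac{\phi_i^\top H\phi_i}{1+x_i}\delta_{x_i}.$$
Define $\hat\alpha,\hat\beta$ with the same normalizers $k$ and $\lambda_k$. For fixed $y>0$ and $u=y\lambda_k$,
$$\int\frac{1+x}{y+x}\,d\alpha=\frac{\mathsf{df}(u)}k,\qquad\int\frac{1+x}{y+x}\,d\beta=\frac{\mathsf b(u)-\mathsf b(0)}{ku}.\tag{11}$$

By (6), (7) and the hypothesis, $\hat g(z)/g(z)\to1$ whenever $z\asymp\lambda_k$. So (4) and Lemma A.1, with $m=M'$, give
$$\mathsf{df}(u)-\widehat{\mathsf{df}}(u)=o_P(k),\qquad\mathsf b(u)-\hat{\mathsf b}(u)=o_P(k\lambda_k).$$
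The second relation also holds at $u=0$. Along subsequences with $M'/k$ bounded, the same argument applies. Along subsequences with $M'/k\to\infty$, both terms are $o_P(k\lambda_k)$ by (3). Thus the transforms (11) differ from their hatted versions by $o_P(1)$.

We next check tightness. Since $z(u)\ge u$, we have $g(z(u))\le g(u)$. By (1), (3) and concavity, $du/dz=1-(zg)'/M'\ge c$, so $z(u)-z(0)\lesssim u$. Subadditivity of $zg(z)$ then gives
$$z(u)g(z(u))-z(0)g(z(0))\lesssim ug(u).$$
All four transforms are therefore at most $Cg(y\lambda_k)/k+o_P(1)$. By (3), up to $o_P(1)$, each measure has mass $O(y^c)$ on $(0,y]$ for $y\le1$, and mass $O(y^{-c})$ on $[y,\infty)$ for $y\ge1$.

From any subsequence, extract one along which these errors vanish almost surely for all rational $y$. Along it the measures are bounded and tight on $(0,\infty)$. Uniqueness of the Stieltjes transform shows that $\alpha-\hat\alpha$ and $\beta-\hat\beta$ tend weakly to zero. By tightness, the convergence is uniform over test functions with $|f|+|\mathsf Df|\le C$. This uniform convergence therefore holds in probability along the full sequence.

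**Step 5: conclusion.** Put $\Psi=\sum_s(\sigma^2+\mathcal E_{s-1})\psi_{s,N}$, and let
$$f_1(x)=(1+x)\Phi_{0,N}(\lambda_kx),\qquad f_2(x)=\frac{1+x}{\lambda_kx}\Psi(\lambda_kx),$$
extended as constants beyond $\lambda_kx=1/(4\gamma)$. By (10), $|f_i|+|\mathsf Df_i|\lesssim1$. By (8),
$$\mathcal E_N-\hat{\mathcal E}_N=\mathsf b(0)-\hat{\mathsf b}(0)+k\lambda_k\Big[\int f_1\,d(\beta-\hat\beta)+\int f_2\,d(\alpha-\hat\alpha)\Big]+\sum_s(\mathcal E_{s-1}-\hat{\mathcal E}_{s-1})\operatorname{tr}\psi_{s,N}(\hat K).$$
The last sum is $o_P(k\lambda_k)$ by Step 3 and (10). The other terms are $o_P(k\lambda_k)$ by Step 4. ∎

## C Lower bounds

Here constants may depend on $a,a',\rho,q$, and $M$ is large. Set
$$m=M+1,\quad n=4m,\quad L=\lfloor\tfrac16\log n\rfloor-1,\quad r=q+3,\quad J=C_0M.$$
Choose the integer $C_0$ so large that $J\ge n$ and $\epsilon:=(n/J)^a$ satisfies $C_\star\epsilon\le2^{-6(q+3)}$.

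### C.1 Indistinguishable counting functions

Let $\nu_0(x)=x^{-1/a}$. Call a positive $\nu\in C^{r+1}(0,\infty)$ *admissible* if it equals $\nu_0$ on $[1,\infty)$ and satisfies:

- (i) $-\mathsf D\nu\ge c\nu$;
- (ii) $|\mathsf D^i\nu|\le L^C\nu$ for $i\le r+1$;
- (iii) $\int_0^1x^p(\nu-\nu_0)\,dx=0$ for integers $0\le p<L$.

Its spectrum is $\lambda'_j=J^{-a}\nu^{-1}(j/J)$. The spectrum of $\nu_0$ is $H^{(a)}$.

**Lemma C.1.** *If $\nu$ is admissible, then the laws of the pilot under its spectrum and under $H^{(a)}$ are within $M^{-q}$ in total variation.*

*Proof.* The functions $\nu_t=(1-t)\nu_0+t\nu$ satisfy (i) and (ii). Let $x_t=\nu_t^{-1}$. For $p\le L$, define
$$F_p(s)=\dot x_t(s)\,x_t(s)^p=\frac{x^{p+1}(\nu-\nu_0)(x)}{-\mathsf D\nu_t(x)}\bigg|_{x=x_t(s)} .$$
This function is $C^r$ and vanishes for $s\le1$. Since $d/ds=(\mathsf D\nu_t)^{-1}\mathsf D$, conditions (i) and (ii) give
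$$|F_p^{(i)}|\le L^C\,x(\nu_0+\nu)/\nu_t^{\,i+1}\qquad(i\le r).$$
Also $|ds|\le L^C\nu_t\,dx/x$, and $\nu_t\ge1$ on $(0,1]$. As $\int_0^1\nu=\int_0^1\nu_0\lesssim1$, we obtain $\|F_p^{(i)}\|_1\le L^C$, uniformly in $t$.

For $p<L$, a change of variables and (iii) give $\int F_p=0$. Poisson summation then yields
$$\Big|\sum_jF_p(j/J)\Big|\le J^{1-r}\|F_p^{(r)}\|_1\le L^CJ^{1-r}.$$
For every $p\le L$ we also have $\sum_j|F_p(j/J)|\le J\|F_p\|_1+\|F_p'\|_1\le L^CJ$.

Apply Theorem 5.3 to $\lambda_j(t)=\epsilon x_t(j/J)$, which is our path of spectra multiplied by $n^a$. The total variation is at most
$$mL^C\big(J^{1-r}+(C_\star\epsilon)^{L+1}J\big)\le L^CM^{-q-1}\le M^{-q}.\qquad∎$$

### C.2 A localized polynomial

Write $x=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, so that $\mathsf D=\frac12\tan\vartheta\,\partial_\vartheta$. The function $U_i=\sin(2i\vartheta)/\sin(2\vartheta)$ is a polynomial of degree $i-1$ in $x$. It satisfies
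$$|U_i|\le i,\qquad\int_0^1U_i\sin(2l\vartheta)\,dx=\tfrac\pi4\mathbf 1_{i=l}.\tag{12}$$
Define
$$Q(x)=(1-x)^{r+2}\omega^6,\qquad\omega=\frac{\sin L\vartheta}{L\sin\vartheta}.$$
This is a polynomial in $x$ of degree less than $4L$. All its zeros lie in $(0,1]$ and $Q(0)=1$, so $Q\ge1$ on $(-\infty,0]$. Also $Q\gtrsim1$ on $[0,L^{-2}]$.

**Lemma C.2.** *Let $P$ be a trigonometric polynomial in $\vartheta$ of degree at most $12L$, with $\sup|P|\le1$. Then $QP$, extended by zero to $x>1$, is in $C^{r+1}(0,\infty)$, and*
$$|QP|+|\mathsf D(QP)|\lesssim(1+L\sqrt x)^{-5},\qquad|\mathsf D^i(QP)|\le L^C\quad(i\le r+1).$$

*Proof.* We have $|\omega|\le2/(1+L\sqrt x)$ and $2\mathsf D\omega=\cos(L\vartheta)/\cos\vartheta-\omega$. Bernstein's inequality gives $|\mathsf DP|\le6L\sqrt x/\cos\vartheta$. The factor $(1-x)^{r+2}=\cos^{2r+4}\vartheta$ absorbs the denominators, which proves the first bound.

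If $P_0$ is a trigonometric polynomial of degree $O(L)$, then $\mathsf D(\cos^{2i}\vartheta\,P_0)=\cos^{2i-2}\vartheta\,P_1$. Here $P_1$ has degree $O(L)$ and $\sup|P_1|\lesssim L\sup|P_0|$. Iterating gives $|\mathsf D^i(QP)|\le L^C(1-x)$ for $i\le r+1$. This proves the remaining claims. ∎

### C.3 Proof of Theorem 4.2

Fix a smooth $\varphi>0$ with $\varphi'<0$, equal to $y^{-1/a}$ for $y\ge1$ and to $(y/\rho)^{-1/a'}$ for small $y$. For a small $\eta>0$, put
$$x_0=\eta/L^2,\qquad\nu_*(x)=x_0^{-1/a}\varphi(x/x_0),\qquad M_*=Jx_0^{-1/a}.$$
The function $\nu_*$ satisfies (i) and (ii) with constants independent of $\eta$. Its spectrum is $M_*^{-a}\varphi^{-1}(j/M_*)$, which is the desired broken power law. We now correct its moments.

The difference $h=\nu_*-\nu_0$ is supported on $(0,x_0]$, and $\|h\|_1\lesssim x_0^{1-1/a}$. Set
$$v=Q\sum_{i=1}^{6L}b_i\sin(2i\vartheta),\qquad b_i=\frac4\pi\int_0^{x_0}\frac hQ\,U_i\,dx .$$
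For $p<L$, expand $x^pQ$ in $U_1,\dots,U_{6L}$. Then (12) gives $\int_0^1x^pv=\int_0^1x^ph$. So $\nu=\nu_*-v$ satisfies (iii).

Since $\sum_i|b_i|\lesssim L^2\|h\|_1$, Lemma C.2 gives
$$|v|+|\mathsf Dv|\lesssim\eta^{1-1/a}L^{2/a}(1+L\sqrt x)^{-5}\le\eta^{1-1/a}\nu_*(x).$$
The last step uses $\nu_*(x)\ge\min\{L^{2/a},x^{-1/a}\}$. The higher derivatives $\mathsf D^iv$ are at most $L^C$, and $\nu_*\ge1$ on the support of $v$.

For a small constant $\eta$, it follows that $\nu$ is admissible and that $\nu^{-1}$ is within a factor of $2$ of $\nu_*^{-1}$. Finally $M_*\asymp ML^{2/a}$, and Lemma C.1 completes the proof. ∎

### C.4 Proof of the lower bound in Theorem 4.1

Take $q=1$ and $H=H^{(a)}$. By Le Cam's two-point inequality, it suffices to find a spectrum $\lambda'_j\asymp j^{-a}$ whose pilot is within $1/M$ of that of $H$, and for which
$$d(A_{H'}(M'),A_H(M'))\gtrsim M^{-C(M/M')^{a/2}}.$$

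**Beyond the horizon.** Apply Theorem 4.2 with $a'=a$ and a large constant $\rho$. For $M'\ge C_2M_*$, with $C_2$ the constant from that theorem,
$$A_{H'}(M')\ge\sum_{j>M'}\lambda'_j\ge\frac\rho2\sum_{j>M'}j^{-a}\ge2A_H(M').$$
The last step uses $A_H(M')\asymp M'^{1-a}$.

**Up to the horizon.** Suppose $C_1M\le M'\le C_2M_*$. Let $g_H(\kappa)=M'$ and $z=J^a\kappa$. Then $z\asymp(M/M')^a\gtrsim L^{-2}$. Take $\nu=\nu_0+h$, where on $(0,1]$
$$h=\eta L^{2/a}(1+x/z)\,Q\,\sin(12L\vartheta).$$
Condition (iii) follows from (12). Since $1+x/z\lesssim(1+L\sqrt x)^2$, Lemma C.2 gives $|h|+|\mathsf Dh|\lesssim\eta\nu_0$ and bounds the higher derivatives. For a small constant $\eta$, the function $\nu$ is admissible and $\lambda'_j\asymp j^{-a}$.

Integration by parts gives $g_{H'}(\kappa)=\int_0^\infty\lfloor J\nu(x)\rfloor\,z(x+z)^{-2}dx$. Hence
$$g_{H'}(\kappa)-M'=\eta JL^{2/a}\int_0^1\frac{Q(x)\sin(12L\vartheta)}{x+z}\,dx+O(1).$$
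By (12), we may replace $Q(x)$ in this integral by $Q(-z)\ge1$. Define $\xi>0$ by $\cosh\xi=1+2z$, so that $\xi\le2\sqrt z$. The expansion $\sin\phi/(\cosh\xi-\cos\phi)=2\sum_{i\ge1}e^{-i\xi}\sin(i\phi)$ gives
$$\int_0^1\frac{\sin(12L\vartheta)}{x+z}\,dx=\int_0^\pi\frac{\sin(6L\phi)\sin\phi}{\cosh\xi-\cos\phi}\,d\phi=\pi e^{-6L\xi}.$$

Since $JL^{2/a}\gtrsim M'$, we obtain $g_{H'}(\kappa)\ge(1+\delta)M'-O(1)$, where
$$\delta=ce^{-12L\sqrt z}\gtrsim M^{-C(M/M')^{a/2}}.$$
For large $C_1$, we also have $\delta\ge M^{-1/4}$. Let $g_{H'}(\kappa')=M'$. Then $\kappa'\ge\kappa$, and monotonicity of $zg_{H'}(z)$ gives $M'\kappa'\ge\kappa g_{H'}(\kappa)$. Lemma A.1 now yields $A_{H'}(M')\ge(1+\delta/2)A_H(M')$, as required. ∎

### C.5 Proof of Corollary 4.3

Part 1 is Theorem 5.2, since on $\mathcal P$ the two definitions of $k$ agree up to constants.

For part 2, Theorem 5.2 and (3) give, with probability tending to one,
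$$\mathcal E_{H'}(S',N)\asymp M_*^{1-a}\max\big\{(M'/M_*)^{1-a'},\ (T/M_*^a)^{1/a'-1}\big\}.$$
The same formula holds for $H^{(a)}$ with $a'$ replaced by $a$. Both $M'/M_*$ and $T/M_*^a$ diverge, so the ratio of the two rates diverges. The two pilots are within $o(1)$ in total variation, so no forecaster can succeed with probability $2/3$ under both. ∎

## D Proof of Theorem 5.3

Let $f$ be a smooth, compactly supported function on symmetric $m\times m$ matrices, with $|f|\le1$. Let $\partial_{il}$ be the derivative in the direction $(e_ie_l^\top+e_le_i^\top)/2$. Then $\partial=(\partial_{il})$ is a symmetric matrix of commuting operators, and $\partial^p$ denotes its matrix power.

**Step 1: expansion in power sums.** We have $\nabla_{s_j}f(W_t)=2\lambda_j(\partial f)s_j$. Gaussian integration by parts gives
$$\mathbb E\,s_j^\top(\partial^pf)s_j=\mathbb E\operatorname{tr}\partial^pf+2\lambda_j\,\mathbb E\,s_j^\top(\partial^{p+1}f)s_j .$$
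Iterating this in $\frac d{dt}\mathbb Ef(W_t)=\sum_j\dot\lambda_j\mathbb E\,s_j^\top(\partial f)s_j$, we get, for almost every $t$,
$$\frac d{dt}\mathbb Ef(W_t)=\sum_{p=0}^{L-1}2^p\Big(\sum_j\dot\lambda_j\lambda_j^p\Big)\mathbb E\operatorname{tr}\partial^{p+1}f+2^L\sum_j\dot\lambda_j\lambda_j^L\,\mathbb E\,s_j^\top(\partial^{L+1}f)s_j .$$
Only indices $j>n$ contribute. Condition on the corresponding $s_j$. Put $Z=(s_1,\dots,s_n)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The theorem follows once we show that, for every fixed symmetric $W'$,
$$\big\|\mathbb E_Z(\partial^pf)(Z\Lambda Z^\top+W')\big\|\le C^p\qquad(1\le p\le L+1).\tag{13}$$

**Step 2: moving the derivatives onto $Z$.** Let $X=Z/\sqrt n$ and $Y=(XX^\top)^{-1}$. For an $m\times m$ matrix function $U(X)$, define
$$V=\Lambda^{-1}X^\top YU,\qquad(\operatorname{div}V)_{il}=\sum_{\alpha=1}^n\frac{\partial V_{\alpha l}}{\partial X_{i\alpha}},\qquad\mathcal LU=\frac12\Big(XV-\frac1n\operatorname{div}V\Big).$$
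For a scalar test function $\phi$ evaluated at $Z\Lambda Z^\top+W'$, we have $\nabla_Z\phi=2(\partial\phi)Z\Lambda$. Therefore $(\nabla_Z\phi)V=2\sqrt n(\partial\phi)U$. Integration by parts gives
$$\mathbb E[(\partial\phi)U]=\mathbb E[\phi\,\mathcal LU].$$
Applying this to the entries of $\partial^{p-1}f$, then of $\partial^{p-2}f$, and so on, yields
$$\mathbb E\,\partial^pf=\mathbb E[f\,\mathcal L^pI].\tag{14}$$
The singularity of $Y$ produces no boundary term. The matrices $X$ of deficient rank have codimension $3m+1$, so almost every coordinate line avoids them. All expressions that occur are integrable, by (5) and the length bound below.

**Step 3: counting terms.** A *word* is a product of the letters $X,X^\top,Y,\Lambda^{-1}$. A *monomial* is an expression
$$\theta\,\Big(\tfrac1n\operatorname{tr}E_1\Big)\cdots\Big(\tfrac1n\operatorname{tr}E_h\Big)E_0,$$
with a scalar $\theta$ and words $E_0,\dots,E_h$. Its *length* is its total number of letters. Its *weight* is $|\theta|2^{|E_0|}$, where $|E_0|$ is the length of the open word $E_0$.

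Use $dY=-Y\,dX\,X^\top Y-YX\,dX^\top Y$ and the product rule. The terms of $dV$ contribute to the divergence as follows.

- A term $E\,dX^\top F$ contributes $(\operatorname{tr}E)F$.
- A term $E\,dX\,F$ contributes $E^\top F$.
- A differentiated trace factor, $\frac1n\operatorname{tr}(E\,dX^\top F)$ or $\frac1n\operatorname{tr}(E\,dX\,F)$, is removed. The open word is multiplied on the left by $\frac1nFE$ or $\frac1n(FE)^\top$, respectively.

Thus $\mathcal L$ maps a monomial to a sum of monomials and increases the length by at most $5$. Consider its $p$-th application, to a monomial with open word $E_0$. Leaving aside the factor $1/2$, there are three kinds of terms.

1. The term $XV$ multiplies the weight by $16$.
2. Terms of the form $(\frac1n\operatorname{tr}E)F$ arise at most once for each letter of the open word of $V$. If that letter has $i$ letters to its right, then $|F|\le i+1$. Since $0\le i\le|E_0|+2$, these terms together have at most $16$ times the original weight.
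3. At most $10p$ terms remain. Each has coefficient at most $|\theta|/n$ and length at most $5p$. Their total weight is at most $10p\,2^{5p}|\theta|/n\le|\theta|$, because $p\le\frac16\log n$ and $n$ is large.

Hence $\mathcal L^pI$ is a sum of monomials of length at most $5p$ and total weight at most $17^p$. We have $\|\Lambda^{-1}\|\le1$, and $|\frac1n\operatorname{tr}E|\le\|E\|$ for every square word. So
$$\|\mathcal L^pI\|\le17^p\max\{1,\|X\|,\|Y\|\}^{5p}.$$
Together with (5) and (14), this proves (13). ∎

## E Concentration lemmas

**Proof of Lemma A.1.** Write $\Sigma=\frac1m\sum_j\lambda_js_js_j^\top$ with $s_j\sim\mathcal N(0,I_m)$, and let $\Sigma_j$ omit the $j$-th term. Put
$$R=(\Sigma+u)^{-1},\quad R_j=(\Sigma_j+u)^{-1},\quad q_j=\tfrac1ms_j^\top R_js_j,\quad\bar r=\tfrac1m\mathbb E\operatorname{tr}R,\quad\theta=u+\lambda_m.$$
The Sherman–Morrison formula gives
$$\mathsf{df}(u)=m-u\operatorname{tr}R=\sum_j\frac{\lambda_jq_j}{1+\lambda_jq_j},\qquad\mathsf b(u)=\sum_j\frac{\lambda_j}{1+\lambda_jq_j}.\tag{15}$$

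Keep the $4m$ leading terms of $\Sigma_j$ and use (5). This gives $\mathbb E\|R\|^2\le\mathbb E\|R_j\|^2\lesssim\theta^{-2}$.

For the opposite bound, split off the terms with $i\le m/4$ and apply Markov's inequality to the eigenvalues of the rest. At least $m/2$ eigenvalues of $\Sigma_j$ are then at most
$$\xi_j=\frac4{m^2}\sum_{i>m/4,\ i\ne j}\lambda_i\|s_i\|^2,\qquad\text{and}\qquad\|\xi_j\|_{L^2}\lesssim\lambda_m.$$
Therefore $q_j\ge\chi^2_{\lceil m/2\rceil}/(m(u+\xi_j))$, with the chi-square variable independent of $\xi_j$. It follows that $\|1/q_j\|_{L^2}\lesssim\theta$. The same eigenvalue count for $\Sigma$ shows that $\bar r\asymp1/\theta$.

The conditional variance of $q_j$ given $R_j$ is at most $2\|R_j\|^2/m$. By interlacing, $|\operatorname{tr}R_j-\operatorname{tr}R|\le\|R_j\|$, and deleting a row of $S$ changes $\operatorname{tr}R$ by at most $\|R\|$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}R)\le m\mathbb E\|R\|^2$. Hence
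$$\|q_j-\bar r\|_{L^2}\lesssim m^{-1/2}/\theta.$$

Now use
$$\Big|\frac1{1+\lambda q}-\frac1{1+\lambda\bar r}\Big|\le\frac{|q-\bar r|}{1+\lambda\bar r}\min\{\lambda,1/q\}$$
in (15), together with the Cauchy–Schwarz inequality. This proves both estimates with $\tilde z=1/\bar r\asymp\theta$ in place of $z$. Taking expectations in the first identity of (15) gives $G(\tilde z)=1+O(m^{-1/2})$. By (4), $\tilde z/z=1+O(m^{-1/2})$, and the lemma follows. ∎

**Proof of Lemma A.2.** The matrix $K$ is the sample covariance of $m$ independent $\mathcal N(0,H)$ vectors. Truncating them to their first $j$ coordinates changes $K-H$ by $O(\sqrt{\tau_j})$ in expected trace norm. The truncated difference has expected Frobenius norm $O(m^{-1/2})$, hence expected trace norm $O(\sqrt{j/m})$. Taking $j=\lceil\sqrt m\rceil$ and using (3) proves the first claim. The second condition in (2) then follows from the Lidskii and Markov inequalities.

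By interlacing, changing one row of $S$ changes $\mathsf{df}(u)$ by at most $1$. McDiarmid's inequality and Lemma A.1 give, for each $u$,
$$\mathbb P\big(|\mathsf{df}(u)/M-F_H(u)|>\tfrac12M^{-1/4}\big)\le2e^{-c\sqrt M}.$$
Both functions of $u$ decrease continuously from $1$ to $0$. A union bound over $O(M^{1/4})$ points with equally spaced values of $F_H$ proves the first condition in (2). ∎
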